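# The Price of Correct Constraints in Least-Squares Adaptive Filtering with Shift-Structured Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how much harm linear equality constraints can do to an exponentially weighted least-squares filter when the true system satisfies them exactly. The filter has length $L$ and forgetting factor $\lambda$, and its input is a Gaussian tapped delay line. Let $c=L\ln(1/\lambda)$. Without constraints, the steady-state mean-square deviation is bounded by a polynomial in $c$. With the worst correct constraints, it is $e^{(1+o(1))c}$ times the noise variance as $\lambda\to1$ and $c\to\infty$. Ordinary stop-band nulls already cause exponential growth in $L$. Conversely, for $c\le1$, the formulas of the independence theory hold with relative error $O(c)$, uniformly over all correct constraints and all weights of the relaxed algorithm. We neither assume independent input vectors nor replace the sample covariance matrix by its mean.

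## I. INTRODUCTION

Linear equality constraints are a standard means of giving an adaptive filter prior knowledge, such as a symmetry or a set of spectral nulls. The constrained least-squares (CLS) algorithm [2] enforces them exactly, and its relaxed version (rCLS) [3] enforces them through a weighted penalty. Both have implementations designed for shift-structured input.

Arablouei and Doğançay [1] derived the steady-state mean-square deviation (MSD) of these algorithms by treating the input vectors as independent and replacing their weighted covariance matrix by its mean. For $K$ correct constraints, unit white input, and noise variance $\eta$, their CLS formula is $\eta(L-K)(1-\lambda)/2$. It predicts that every correct constraint helps and that only the number of free parameters matters.

Rigorous analyses of recursive least squares (RLS) with dependent input, such as [4], treat the filter length as fixed. Djehiche, Mazhar, and Rojas [5] allow long filters, but consider unweighted, unconstrained estimation from at least order $L\ln L$ samples. It is also known that correct information can sometimes hurt. Taylor [6] showed this for linear restrictions in regression with a general noise covariance, and Al-Ghattas [7] for nested convex constraints. These works do not tell us whether the effect arises with stationary input, or how large it can be.

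In this paper, we find its exact exponential rate. With $c=L\ln(1/\lambda)$, we prove

$$\mathrm{MSD}_{\rm RLS}\le\eta\,\mathrm{poly}(c),\qquad \sup_{\text{correct constraints}}\mathrm{MSD}_{\rm CLS}=\eta\,\lambda^{-(1+o(1))L}.\tag{1}$$

The second relation holds as $\lambda\to1$ and $c\to\infty$ at any relative rates. The constraints are chosen without seeing the input, and the loss occurs with probability at least one half. We also prove that the formulas of [1] for correct constraints are accurate whenever $c$ is small.

The upper bounds cannot rest on a constant lower bound for the normalized data matrix, because its smallest singular value tends to zero even at a fixed aspect ratio [8]. We use instead a random lower bound that varies with frequency.

## II. ALGORITHMS

The observations obey $y_n=\mathbf x_n^\top\mathbf h+v_n$ with $\mathbf h\in\mathbb R^L$. Let $\mathbf C\in\mathbb R^{L\times K}$ have rank $K<L$, and let $\mathbf f\in\mathbb R^K$. The rCLS estimate with weight $\mu$ is

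$$\mathbf w_n=\arg\min_{\mathbf w}\ \sum_{i=1}^n\lambda^{n-i}(y_i-\mathbf x_i^\top\mathbf w)^2+\mu\|\mathbf C^\top\mathbf w-\mathbf f\|^2 .$$

The choice $\mu=0$ gives RLS. The limit $\mu=\infty$ gives CLS, which minimizes the sum subject to $\mathbf C^\top\mathbf w=\mathbf f$. Throughout, $1/2\le\lambda<1$ and

$$\nu=1-\lambda,\qquad c=L\ln(1/\lambda),\qquad\text{so that}\quad L\nu\le c\le2L\nu .$$

## III. PRE-ANALYSIS

This section fixes the model and establishes the bound on the data matrix that we need later.

### A. Assumptions

*A1*: We have $\mathbf x_n=[u_n,\dots,u_{n-L+1}]^\top$, where $u_n$ is a real, zero-mean, stationary Gaussian process whose power spectral density lies between $1/\kappa$ and $\kappa$. We write $\mathbf R=E[\mathbf x_n\mathbf x_n^\top]$. Unit white input has $\kappa=1$.

*A2*: The noise is white with zero mean and variance $\eta>0$, and is independent of the input.

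*A3*: The constraints are deterministic and correct, i.e., $\mathbf C^\top\mathbf h=\mathbf f$.

The symbol $\Gamma\ge1$ denotes a constant that may change between occurrences. Unless stated otherwise, it depends only on $\kappa$.

### B. Steady-State Deviation

Reverse time by setting $s_t=u_{n-t}$, and define

$$\mathbf X=[s_{k+i}]_{k\ge0,\ 0\le i<L},\qquad \mathbf W=\mathrm{diag}(1,\lambda,\lambda^2,\dots),\qquad \boldsymbol\Phi=\mathbf X^\top\mathbf W\mathbf X .$$

Let $\mathbf X_N$ consist of the first $N$ rows of $\mathbf X$. Put $\mathbf P=(\boldsymbol\Phi+\mu\mathbf{CC}^\top)^{-1}$, understood as a limit when $\mu=\infty$. The steady-state deviation $\mathbf w-\mathbf h$ is $\mathbf{PX}^\top\mathbf{Wv}$, where $\mathbf v$ lists the noise samples. Its covariance and MSD are

$$\boldsymbol\Sigma=\eta E[\mathbf{PX}^\top\mathbf W^2\mathbf{XP}],\qquad \mathrm{MSD}=\mathrm{tr}\,\boldsymbol\Sigma .$$

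Since $\mathbf W^2\preceq\mathbf W$,

$$\mathbf{PX}^\top\mathbf W^2\mathbf{XP}\preceq\mathbf P\boldsymbol\Phi\mathbf P\preceq\mathbf P\preceq\boldsymbol\Phi^{-1}.\tag{2}$$

At a finite time, the same expressions hold with $\mathbf X$ truncated. Theorem 1 justifies the passage to the limit. Outside that theorem, $n$ no longer denotes time.

We identify a vector with the polynomial having those coefficients, and write $(f\star s)_k=\sum_if_is_{k+i}$. Thus $\mathbf Xq=q\star s$ and $(pf)\star s=p\star(f\star s)$. The norm of the first $N$ terms of a sequence is $\|\cdot\|_{[N]}$.

A Gaussian vector with covariance at least $\sigma^2\mathbf I$ can be realized as $\sigma\xi+s'$, where $\xi$ is standard Gaussian and $s'$ is independent of $\xi$. Under *A1*, the sequence $s$ has such a representation with $\sigma^2=1/\kappa$.

### C. Two Lemmas

**Lemma 1.** *Let $m,\ell,J$ be positive integers. If $\deg p<m$ and $\deg f<\ell J$, then*

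$$\|p(z^J)f(z)\|\ge\Big(\frac{m}{6(\ell+m)}\Big)^m\|p\|\,\|f\| .$$

*Proof.* Splitting $f$ into its $J$ polyphase components reduces the claim to $J=1$. Reflecting roots in the unit circle preserves $|p|$ on that circle, so we may assume that all roots of $p$ lie in the closed unit disk.

Let $t=m/(\ell+m)$. Factoring $p$ shows that $|p(z)|\ge(t/2)^m\|p\|$ on $|z|=1+t$. On this circle, the root-mean-square value of $f$ is at least $\|f\|$. That of $pf$ is at most $(1+t)^{\ell+m}\|pf\|\le e^m\|pf\|$. Since $2e<6$, the claim follows. ∎

The next lemma adapts the fractional-moment method of Aizenman and Molchanov [9] to minors, in the spirit of Minami [10]. Averaging over Fourier coefficients was applied to random Toeplitz matrices by Sen and Virág [11].

Given $M$, let $n=2M-1$ and $\omega_j=2\pi j/n$ for $j\in\mathbb Z_n$. The $M\times n$ matrix $\mathbf F=[n^{-1/2}e^{-\mathrm i\omega_jt}]_{t,j}$ satisfies $\mathbf{FF}^*=\mathbf I$. For any sequence $\xi$,

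$$n^{-1/2}[\xi_{a+b}]_{0\le a,b<M}=\mathbf F\,\mathrm{diag}(g_j)\,\mathbf F^\top,\qquad g_j=n^{-1/2}\sum_{t=0}^{n-1}\xi_te^{\mathrm i\omega_jt}.\tag{3}$$

**Lemma 2.** *Let $s=\xi+s'$, with $\xi$ standard Gaussian and $s'$ real and independent of $\xi$. Let $\mathbf H=n^{-1/2}[s_{a+b}]_{0\le a,b<M}$ and $\epsilon>0$. Every $r\times r$ minor $\Delta$ of $\mathbf F^*(\mathbf H-\mathrm i\epsilon\mathbf I)^{-1}\mathbf F$ satisfies $E|\Delta|^{1/8}\le\Gamma_r$, where $\Gamma_r$ depends only on $r$.*

*Proof.* Choose a set $S=-S\subseteq\mathbb Z_n$ of size $k\le4r$ containing the row and column indices of the minor. By (3), $\mathbf H=\mathbf H_0+\mathbf F_S\mathbf D\mathbf F_S^\top$, where $\mathbf D=\mathrm{diag}(g_j)_{j\in S}$ and $\mathbf H_0$ is real, symmetric, and independent of $\mathbf D$. We condition on $\mathbf H_0$.

Let $\mathbf Z=\mathbf F_S^\top(\mathbf H-\mathrm i\epsilon\mathbf I)^{-1}\mathbf F_S$, and define $\mathbf Z_0$ likewise from $\mathbf H_0$. Then $\mathbf Z_0^\top=\mathbf Z_0$, and the resolvent identity gives $\mathbf Z_0=\mathbf Z(\mathbf I+\mathbf{DZ}_0)$. Let $[\mathbf U;\mathbf V]$ be an orthonormal basis for the column space of the stacked matrix $[\mathbf I;\mathbf Z_0]$. Then $\mathbf U^\top\mathbf V$ is symmetric and

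$$[\mathbf I;\mathbf Z]\,(\mathbf U+\mathbf{DV})=[\mathbf U+\mathbf{DV};\mathbf V].$$

The matrices $\mathbf F_S^\top$ and $\mathbf F_S^*$ differ by a row permutation, so $\pm\Delta$ is a maximal minor of $[\mathbf I;\mathbf Z]$. Hence

$$|\Delta|\le(1+\|\mathbf D\|)^k/|\chi|,\qquad \chi=\det(\mathbf U+\mathbf{DV}).\tag{4}$$

We show that $\chi$ is a nonzero polynomial in the formal variables $g_j$. This is the classical transversality property of Lagrangian subspaces [12]. Let $I$ index a maximal independent set of rows of $\mathbf V$. The coefficient of $\prod_{j\in I}g_j$ is the determinant of the matrix with the rows of $\mathbf V$ on $I$ and those of $\mathbf U$ elsewhere. If $\mathbf y$ is in its kernel, then $\mathbf{Vy}=\mathbf 0$ and $\mathbf{Uy}$ is supported on $I$. Moreover, $\mathbf V^\top\mathbf{Uy}=\mathbf U^\top\mathbf{Vy}=\mathbf 0$. Independence of the rows gives $\mathbf{Uy}=\mathbf 0$, so $\mathbf y=\mathbf 0$.

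Now use $g_{-j}=\bar g_j$ to express $\chi$ in the independent standard Gaussian variables $g_0$, $\sqrt2\,\mathrm{Re}\,g_j$, and $\sqrt2\,\mathrm{Im}\,g_j$, $0<j<M$. This linear substitution is invertible, and the result has degree at most two in each variable. The admissible pairs $(\mathbf U,\mathbf V)$ form a compact set, so the largest coefficient has modulus at least $1/\Gamma_r$.

For a standard real Gaussian $g$ and any $z\in\mathbb C$, we have $E|g-z|^{-1/2}\le\Gamma(1+|z|)^{-1/2}$. By factoring and the Cauchy–Schwarz inequality, a polynomial $p$ of degree at most two satisfies $E|p(g)|^{-1/4}\le\Gamma(\max_i|p_i|)^{-1/4}$. Applying this to one variable at a time gives $E|\chi|^{-1/4}\le\Gamma_r$. The lemma follows from (4) and the Cauchy–Schwarz inequality. ∎

### D. A Frequency-Dependent Lower Bound

**Proposition 1.** *Let $1\le J\le L$ be integers, $N=L+116J$, and $n=N+L-1$. Suppose that $(s_t)_{t<n}=\sigma\xi+s'$, with $\xi,s'$ as in Lemma 2. Put $\boldsymbol\phi_j=n^{-1/2}[e^{-\mathrm i\omega_jt}]_{0\le t<L}$, so that $\sum_j\boldsymbol\phi_j\boldsymbol\phi_j^*=\mathbf I$. There are random variables $\rho_j>0$ such that, with $\Gamma$ absolute,*

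$$\mathbf X_N^\top\mathbf X_N\succeq\sigma^2L\sum_j\rho_j\boldsymbol\phi_j\boldsymbol\phi_j^*,\qquad E[\rho_j^{-3}]\le\Gamma(L/J)^\Gamma .\tag{5}$$

*In particular,*

$$E\,\mathrm{tr}(\mathbf X_N^\top\mathbf X_N)^{-k}\le\Gamma\sigma^{-2k}L^{1-k}(L/J)^\Gamma,\qquad k=1,3.\tag{6}$$

*Proof.* By scaling, take $\sigma=1$. Set

$$r=56,\qquad M=L+(r+2)J,\qquad N'=N-3J=M+(r-1)J,\qquad \Lambda=L/J .$$

Then $n=2M-1$, and we use $\mathbf F$ and $\mathbf H$ from Lemma 2. Write $\hat f=\mathbf F^*f$, $\theta_l=2\pi l/J$ for $l\in\mathbb Z_J$, and $\langle\theta\rangle=1+J\,\mathrm{dist}(\theta,2\pi\mathbb Z)$.

Call a nonzero complex polynomial $f$ of degree below $L+3J$ *localized at $l$* if

$$\sum_j\langle\omega_j-\theta_l\rangle^2|\hat f_j|^2\le B\|f\|^2 ,$$

where the absolute constant $B$ is chosen in Step 2. Let $\alpha_l$ be the smaller of one and the infimum of $\|f\star s\|_{[N']}/(\sqrt n\|f\|)$ over these $f$.

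*Step 1: Moments of $\alpha_l^{-1}$.* Suppose that $\alpha_l<t\le1$, and let $f$ be a witness. Consider the $r$-dimensional space of polynomials $g=p(z^J)f$ with $\deg p<r$. They have degree below $M$. Lemma 1 gives $\|g\|\ge\gamma\|p\|\|f\|$ with $\gamma=\Lambda^{-r}/\Gamma$. Define the deterministic quantities

$$\epsilon=4\sqrt r\,t/\gamma,\qquad \Omega=\{j:\langle\omega_j-\theta_l\rangle\le4\sqrt{rB}/\gamma\}.$$

We have $|\Omega|\le\Gamma\Lambda^{r+1}$. Since $\sum_i|p_i|\le\sqrt r\|p\|$, every such $g$ satisfies

$$\|\mathbf Hg\|\le\epsilon\|g\|/4,\qquad\|\mathbf F_{\Omega^c}^*g\|\le\|g\|/4 .$$

The contraction $\mathbf K=-\mathrm i\epsilon(\mathbf H-\mathrm i\epsilon\mathbf I)^{-1}$ therefore satisfies $\|\mathbf Kg-g\|\le\|g\|/4$. For $\mathbf y=\mathbf F_\Omega^*g$, it follows that

$$\tfrac34\|g\|\le\|\mathbf y\|\le\|g\|,\qquad\|\mathbf F_\Omega^*\mathbf{KF}_\Omega\mathbf y-\mathbf y\|\le\tfrac12\|g\| .$$

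Thus $\mathbf F_\Omega^*(\mathbf H-\mathrm i\epsilon\mathbf I)^{-1}\mathbf F_\Omega$ has $r$ singular values of at least $1/(4\epsilon)$. Their product is at most the sum of the moduli of its $r\times r$ minors. Lemma 2 and Markov's inequality give

$$\Pr\{\alpha_l<t\}\le\Gamma|\Omega|^{2r}(4\epsilon)^{r/8}\le\Gamma\Lambda^\Gamma t^7 .$$

Hence $E[\alpha_l^{-6}]\le\Gamma\Lambda^\Gamma$.

*Step 2: Combining the frequencies.* We separate good and bad windows, as in Kovrijkine [13]. Define

$$\rho(\theta)=\min_l\alpha_l^2\langle\theta-\theta_l\rangle^2 .$$

Then $\rho(\theta_l)\le\alpha_l^2$ and $\rho(\theta)\le\rho(\theta')\langle\theta-\theta'\rangle^2$. Since $\sum_l\langle\theta-\theta_l\rangle^{-2}\le\Gamma$, Step 1 gives $E[\rho(\theta)^{-3}]\le\Gamma\Lambda^\Gamma$.

Let $b_l(z)=\big(J^{-1}\sum_{t=0}^{J-1}(ze^{-\mathrm i\theta_l})^t\big)^3$. At $z=e^{\mathrm i\omega}$, these windows satisfy $\sum_l|b_l|^2\le1$ and $|b_l|\le\Gamma\langle\omega-\theta_l\rangle^{-3}$. For the $\theta_l$ nearest to $\omega$, we also have $|b_l|\ge(2/\pi)^3$.

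Given $q$ of degree below $L$, set $f_l=b_lq$ and $\mathcal I=\sum_j\rho(\omega_j)|\hat q_j|^2$. The preceding properties give

$$\sum_l\rho(\theta_l)\|f_l\|^2\ge\frac{\mathcal I}{\Gamma_1},\qquad\sum_l\rho(\theta_l)\sum_j\langle\omega_j-\theta_l\rangle^2|(\hat f_l)_j|^2\le\Gamma_1\mathcal I ,$$

where $\Gamma_1$ is absolute and does not depend on $B$. Choose $B=2\Gamma_1^2$. The indices $l$ for which $f_l$ is not localized at $l$ contribute at most $\mathcal I/(2\Gamma_1)$ to the first sum. Therefore

$$\frac{\mathcal I}{2\Gamma_1}\le\frac1n\sum_l\|b_l\star(q\star s)\|_{[N']}^2\le\frac1n\|q\star s\|_{[N]}^2 .$$

The last step applies Parseval's identity after truncating $q\star s$ to $N$ terms. This proves (5) with $\rho_j=\rho(\omega_j)/(2\Gamma_1)$.

Finally, Jensen's inequality, applied to each eigenvector, gives $\mathrm{tr}(\sum_j\rho_j\boldsymbol\phi_j\boldsymbol\phi_j^*)^{-k}\le\sum_j\rho_j^{-k}\|\boldsymbol\phi_j\|^2$. This yields (6). ∎

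## IV. PERFORMANCE OF rCLS

We first bound the MSD for every weight. We then sharpen the bound for small $c$ and for zero weight.

### A. Mean-Square Stability

**Theorem 1.** *Under A1–A3, for every $\mu\in[0,\infty]$, the estimate $\mathbf w_n$ is unbiased for $n\ge117L$ and its covariance converges to $\boldsymbol\Sigma$. The limits $n\to\infty$ and $\mu\to\infty$ commute, and*

$$\mathrm{MSD}\le\Gamma\eta\,c\,(1+c)^\Gamma e^{c}.\tag{7}$$

*Proof.* For $n\ge N=117L$, the finite-time version of (2) is bounded by $\lambda^{-N}(\mathbf X_N^\top\mathbf X_N)^{-1}$, uniformly in $\mu$. This matrix is integrable by (6). Unbiasedness follows from *A2*, and the statements about limits follow by dominated convergence.

By (2), $\mathrm{MSD}\le\eta E\,\mathrm{tr}\,\boldsymbol\Phi^{-1}$. If $c>1$, take $J=\lceil L/c\rceil$ and $N=L+116J$. Then $L/J\le c$ and $\lambda^{-N}\le\Gamma e^c$. The inequality $\boldsymbol\Phi\succeq\lambda^N\mathbf X_N^\top\mathbf X_N$ and (6) give (7).

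If $c\le1$, apply (5) with $J=L$ to consecutive blocks of $N=117L$ rows. Their weights satisfy $\nu L\sum_{k\ge1}\lambda^{kN}\ge1/\Gamma$. Summing over the blocks and using the convexity of $t^{-3}$, we obtain new variables $\rho_j$ such that

$$\boldsymbol\Psi:=\nu\boldsymbol\Phi\succeq\sum_j\rho_j\boldsymbol\phi_j\boldsymbol\phi_j^*,\qquad E[\rho_j^{-3}]\le\Gamma .\tag{8}$$

Thus $E\,\mathrm{tr}\,\boldsymbol\Phi^{-1}\le\Gamma\nu L\le\Gamma c$. ∎

### B. Steady-State Deviation and Mismatch for Small $c$

**Theorem 2.** *Assume A1–A3, $c\le1$, and $\mu\in[0,\infty]$. Let $\mathbf A=(\mathbf R+\nu\mu\mathbf{CC}^\top)^{-1}$ and $\boldsymbol\Sigma_0=\eta\frac{1-\lambda}{1+\lambda}\mathbf{ARA}$. Then*

$$(1-\Gamma c)\,\boldsymbol\Sigma_0\preceq\boldsymbol\Sigma\preceq(1+\Gamma c)\,\boldsymbol\Sigma_0 .$$

Taking the traces of $\boldsymbol\Sigma$ and $\mathbf C^\top\boldsymbol\Sigma\mathbf C$ proves the deviation and mismatch formulas (34), (36), and (44) of [1] for correct constraints, with relative error $O(c)$.

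*Proof.* By Theorem 1, it suffices to treat finite $\mu$. Put $\tilde{\mathbf P}=\mathbf P/\nu$, $\boldsymbol\Delta=\boldsymbol\Psi-\mathbf R$, and $\boldsymbol\Psi_2=\nu\mathbf X^\top\mathbf W^2\mathbf X$. Then

$$\boldsymbol\Sigma=\eta\nu E[\tilde{\mathbf P}\boldsymbol\Psi_2\tilde{\mathbf P}],\qquad E\boldsymbol\Psi_2=\frac{\mathbf R}{1+\lambda},\qquad\tilde{\mathbf P}=\mathbf A-\tilde{\mathbf P}\boldsymbol\Delta\mathbf A .$$

Fix a vector $\mathbf b$, and set $\mathbf a=\mathbf{Ab}$, $\mathbf y_1=\boldsymbol\Delta\mathbf a$, $\mathbf y_2=(\boldsymbol\Psi_2-E\boldsymbol\Psi_2)\mathbf a$, and $\mathbf y_3=\boldsymbol\Delta\mathbf{ARa}$. Expansion gives

$$\mathbf b^\top\tilde{\mathbf P}\boldsymbol\Psi_2\tilde{\mathbf P}\mathbf b=\mathbf a^\top\boldsymbol\Psi_2\mathbf a-\frac{2\mathbf y_1^\top\mathbf{ARa}}{1+\lambda}-2\mathbf y_1^\top\tilde{\mathbf P}\mathbf y_2+\frac{2\mathbf y_1^\top\tilde{\mathbf P}\mathbf y_3}{1+\lambda}+\mathbf y_1^\top\tilde{\mathbf P}\boldsymbol\Psi_2\tilde{\mathbf P}\mathbf y_1 .$$

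The first term produces $\boldsymbol\Sigma_0$, and the second has zero mean. By (2) and the Cauchy–Schwarz inequality, the remaining terms have expected modulus at most $\Gamma\max_iE[\mathbf y_i^\top\boldsymbol\Psi^{-1}\mathbf y_i]$.

From (8) and $\sum_j\boldsymbol\phi_j\boldsymbol\phi_j^*=\mathbf I$, the same inequality gives $\mathbf y^\top\boldsymbol\Psi^{-1}\mathbf y\le\sum_j\rho_j^{-1}|\boldsymbol\phi_j^*\mathbf y|^2$ for every $\mathbf y$. Each $\boldsymbol\phi_j^*\mathbf y_i$ is a centered Gaussian quadratic form, so its fourth moment is at most a constant times the square of its second moment. Hence

$$E[\mathbf y_i^\top\boldsymbol\Psi^{-1}\mathbf y_i]\le\sum_j(E\rho_j^{-2})^{1/2}(E|\boldsymbol\phi_j^*\mathbf y_i|^4)^{1/2}\le\Gamma E\|\mathbf y_i\|^2 .$$

Each entry of $\boldsymbol\Psi\mathbf a$ is a quadratic form in $s$ whose matrix has squared Frobenius norm $\nu^2\sum_k\lambda^{2k}\|\mathbf a\|^2\le\nu\|\mathbf a\|^2$. Its variance is therefore at most $2\kappa^2\nu\|\mathbf a\|^2$. The same calculation applies to $\mathbf y_2$, and to $\mathbf y_3$ because $\|\mathbf{AR}\|\le\kappa^2$. Thus $E\|\mathbf y_i\|^2\le\Gamma c\,\mathbf a^\top\mathbf{Ra}$, as required. ∎

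### C. Steady-State Deviation at Zero Weight

Without constraints, the exponential factor in (7) disappears.

**Theorem 3.** *Under A1 and A2, $\ \mathrm{MSD}_{\rm RLS}\le\Gamma\eta\,c\,(1+c)^\Gamma$.*

*Proof.* For $c\le464$, use (7). Otherwise, put $J=\lceil L/c\rceil$ and $L_\pm=L\pm116J$. Then $L_-\ge L/2\ge J$ and $\lambda^{L_--L_+}\le\Gamma$.

We compare RLS with the minimum-norm interpolant of the newest $L_-$ observations. Let $\mathbf Z$ be the pseudoinverse of $\mathbf X_{L_-}$, and let $\mathbf X_o,\mathbf W_o$ contain the remaining rows and weights. The transpose of $\mathbf X_{L_-}$ is a Hankel matrix with $L_-$ columns and $L_-+116J$ rows. By (6), it has full rank almost surely, and

$$E\|\mathbf Z\|_F^2\le\Gamma c^\Gamma,\qquad(E\|\mathbf Z\|_{S_6}^6)^{1/6}\le\Gamma c^\Gamma L^{-1/3},$$

where $\|\cdot\|_{S_6}$ is the Schatten norm. Since $\boldsymbol\Phi\succeq\lambda^{L_+}\mathbf X_{L_+}^\top\mathbf X_{L_+}$, both bounds also hold with $\lambda^{L_+/2}\boldsymbol\Phi^{-1/2}$ in place of $\mathbf Z$.

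By (3) and *A1*, every block of $L$ consecutive rows of $\mathbf X$ satisfies $E\|\cdot\|_{S_6}^6\le\Gamma L^4$. Summing over the blocks gives

$$(E\|\mathbf W_o^{1/2}\mathbf X_o\|_{S_6}^6)^{1/6}\le\Gamma\lambda^{L_-/2}L^{2/3}.$$

The gain $\mathbf G=\boldsymbol\Phi^{-1}\mathbf X^\top\mathbf W$ satisfies $\mathbf{GX}=\mathbf I$. Consequently,

$$\mathbf G-[\mathbf Z,\mathbf 0]=\mathbf G(\mathbf I-\mathbf X[\mathbf Z,\mathbf 0])=\boldsymbol\Phi^{-1}\mathbf X_o^\top\mathbf W_o\,[-\mathbf X_o\mathbf Z,\ \mathbf I].$$

As $\boldsymbol\Phi^{-1/2}\mathbf X_o^\top\mathbf W_o^{1/2}$ is a contraction, Hölder's inequality gives

$$\|\mathbf G\|_F\le\|\mathbf Z\|_F+\lambda^{L_-/2}\|\boldsymbol\Phi^{-1/2}\|_F+\|\boldsymbol\Phi^{-1/2}\|_{S_6}\|\mathbf W_o^{1/2}\mathbf X_o\|_{S_6}\|\mathbf Z\|_{S_6}.$$

Take second moments and apply Hölder's inequality again. The powers of $L$ cancel, and those of $\lambda$ combine into a bounded factor. Thus $\mathrm{MSD}_{\rm RLS}=\eta E\|\mathbf G\|_F^2\le\Gamma\eta c^\Gamma$. ∎

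## V. PERFORMANCE OF CLS

We now show that correct constraints can attain the exponent in (7).

### A. A Lower Bound on the Noise Gain

Let the columns of $\mathbf T\in\mathbb R^{L\times d}$ be a basis for the null space of $\mathbf C^\top$. Define

$$\mathbf Y=\mathbf{XT},\qquad\boldsymbol\Theta=\mathbf Y^\top\mathbf{WY},\qquad\mathbf G=\boldsymbol\Theta^{-1}\mathbf Y^\top\mathbf W .$$

The CLS deviation is $\mathbf{TGv}$, so its MSD conditional on the input is $\eta\|\mathbf{TG}\|_F^2$. Split $\mathbf Y$ into its first $n$ rows $\mathbf Y_n$ and the older rows $\mathbf Y_o$, which have weights $\mathbf W_o$.

**Lemma 3.** *For every matrix $\mathbf U$ with orthonormal columns in $\mathbb R^d$ and every orthogonal projector $\mathbf Q$,*

$$\mathrm{tr}(\mathbf U^\top\mathbf{QU})\le\|\mathbf G\|_F\|\mathbf Y_n\mathbf U\|_F+\|\mathbf Q\boldsymbol\Theta^{-1/2}\|_F\|\mathbf W_o^{1/2}\mathbf Y_o\|_F .\tag{9}$$

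*Proof.* Let $\mathbf G_n$ contain the first $n$ columns of $\mathbf G$. The identity $\mathbf{GY}=\mathbf I$ reads

$$\mathbf I=\mathbf G_n\mathbf Y_n+\boldsymbol\Theta^{-1/2}\big(\boldsymbol\Theta^{-1/2}\mathbf Y_o^\top\mathbf W_o^{1/2}\big)\mathbf W_o^{1/2}\mathbf Y_o .$$

The factor in parentheses is a contraction. Multiply by $\mathbf U^\top\mathbf Q$ on the left and $\mathbf U$ on the right, take the trace, and apply the Cauchy–Schwarz inequality. ∎

### B. Worst-Case Mean-Square Deviation

**Theorem 4.** *For every $\varepsilon>0$, there are $\lambda_0<1$ and $c_0$, depending only on $\varepsilon$ and $\kappa$, with the following property. If $\lambda\ge\lambda_0$ and $c\ge c_0$, there is a matrix $\mathbf C$, depending only on $L,\lambda,\varepsilon,\kappa$, such that under A1–A3*

$$\mathrm{MSD}_{\rm CLS}\ge\eta\,e^{(1-\varepsilon)c}.$$

*With probability at least $1/2$, the MSD conditional on the input is at least twice this bound.*

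Theorems 1, 3, and 4 together prove (1).

The admissible filters in our construction are interpolated finite-impulse-response filters [14] with a faint precursor. A time–bandwidth count shows that many of them have almost no output on the newest $(1-6\delta)L$ samples, where $\delta$ is small. Forgetting makes the algorithm estimate these directions from their faint recent outputs, which amplifies the noise.

*Proof.* Let $\delta=\min\{\varepsilon/8,1/20\}$. In this proof, $\Gamma$ may also depend on $\delta$. Define

$$b=\lceil(80/\delta)^2\rceil,\qquad D=\lceil(b+1)/\delta\rceil,\qquad d=\lfloor(1-2\delta)L/D\rfloor,$$

$$N=bd,\qquad n=\lfloor(1-6\delta)L\rfloor,\qquad\tau=\lambda^{(n-N)/2}.$$

Since $L\ge c\ge c_0$, we may assume that $L$ is large. Then $d\ge L/(2D)$, $N+d\le\delta L$, $e^{-c/2}\le\tau\le1$, and $\tau^{-2}\ge e^{(1-7\delta)c}/2$.

*Step 1: The constraints.* We need a real polynomial $\Pi$ of degree at most $\delta L$ with $|\Pi|\le1$ on the unit circle and

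$$|\Pi(e^{\mathrm i\omega})|\ge\tfrac12\ \text{ for }|\omega|\le\tfrac\pi D,\qquad|\Pi(e^{\mathrm i\omega})|\le\tau\ \text{ for }\tfrac{(1+\delta)\pi}D\le|\omega|\le\pi .\tag{10}$$

Put $\theta=\delta\pi/(2D)$, $m=\lceil20/\theta\rceil$, and $k=\lceil c\rceil$. The function $|\sin(m\omega/2)/(m\sin(\omega/2))|$ is at least $2/\pi$ for $|\omega|\le\pi/m$, and at most $\pi/(m|\omega|)$ for $|\omega|\le\pi$. The probability density on $[-\pi,\pi]$ proportional to its $2k$th power therefore has mass outside $[-\theta,\theta]$ at most

$$\frac{m\theta}\pi\Big(\frac{\pi^2}{2m\theta}\Big)^{2k}\le7\cdot16^{-k}\le\min\{\tfrac12,\tau\}.$$

Convolve this density on the circle with the indicator of $|\omega|\le\pi/D+\theta$, and delay the resulting filter to make it causal. This gives (10) with degree at most $2km\le4mL\ln(1/\lambda)$. We choose $\lambda_0$ so that this is at most $\delta L$.

For $\deg q<d$, define

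$$\mathbf Tq=\tau q(z)+z^{N+d}\,\Pi(z)\,q(z^D).$$

This polynomial has degree below $L$, and its two terms occupy disjoint taps. Integrating the second term over $|\omega|\le\pi/D$ for the lower bound, we get

$$\|q\|^2/(4D)\le\|\mathbf Tq\|^2\le2\|q\|^2.\tag{11}$$

Choose $\mathbf C$ so that the null space of $\mathbf C^\top$ is the range of $\mathbf T$.

*Step 2: Many directions have faint recent output.* Let $a_q=(z^{N+d}q(z^D))\star s$ and $n'=n+\lfloor\delta L\rfloor$. The first $n$ terms of $\Pi\star a_q$ are among the outputs of cyclically filtering the first $n'$ terms of $a_q$.

Require the discrete Fourier transform of these $n'$ terms to vanish for $|\omega|\le(1+\delta)\pi/D$. By conjugate symmetry, the number of real linear conditions on $q$ is at most

$$(1+\delta)n'/D+1\le(1-4\delta)L/D+1 .$$

The solution space has dimension at least $2\delta L/D-2\ge\delta d$. Let $\mathbf U$ be an orthonormal basis for it. By (10), every solution satisfies

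$$\|\mathbf Y_nq\|\le\tau\|q\star s\|_{[n]}+\tau\|a_q\|_{[n']}.$$

Each of the two linear maps on the right has a matrix with at most $L^2$ entries, all of which are input samples. By Markov's inequality, with probability at least $7/8$,

$$\|\mathbf Y_n\mathbf U\|_F\le\Gamma\tau L .\tag{12}$$

*Step 3: Few eigenvalues of $\boldsymbol\Theta$ are small.* Write $s=\kappa^{-1/2}\xi+s'$. Then

$$\mathbf Y_N=\tau\kappa^{-1/2}\boldsymbol\Xi+\mathbf Y',\qquad\boldsymbol\Xi=[\xi_{k+i}]_{k<N,\ i<d}.$$

The matrix $\mathbf Y'$ involves only $s'$ and the $\xi_t$ with $t\ge N+d$, so it is independent of $\boldsymbol\Xi$. Let $\mathbf P'$ be the orthogonal projector onto its column space. Since $\lambda^N\tau^2=\lambda^n$,

$$\boldsymbol\Theta\succeq\lambda^N\mathbf Y_N^\top(\mathbf I-\mathbf P')\mathbf Y_N=\frac{\lambda^n}{\kappa}(N\mathbf I-\mathbf M),\qquad\mathbf M=(N\mathbf I-\boldsymbol\Xi^\top\boldsymbol\Xi)+\boldsymbol\Xi^\top\mathbf P'\boldsymbol\Xi .$$

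The entries of $N\mathbf I-\boldsymbol\Xi^\top\boldsymbol\Xi$ have zero mean and variance at most $2N$. Also, $E\,\mathrm{tr}(\boldsymbol\Xi^\top\mathbf P'\boldsymbol\Xi)\le d^2$. Hence the expected nuclear norm of $\mathbf M$ is at most $d^2(\sqrt{2b}+1)$. The expected number of its eigenvalues exceeding $N/2$ is thus at most $5d/\sqrt b\le\delta d/16$.

Let $\mathbf Q$ project onto the eigenvectors of $\boldsymbol\Theta$ with eigenvalues at least $\lambda^nN/(2\kappa)$. With probability at least $7/8$, we have $\mathrm{rank}(\mathbf I-\mathbf Q)\le\delta d/2$, and then

$$\mathrm{tr}(\mathbf U^\top\mathbf{QU})\ge\delta d/2 .\tag{13}$$

*Step 4: The older samples contribute little.* The definition of $\mathbf Q$ gives $\|\mathbf Q\boldsymbol\Theta^{-1/2}\|_F^2\le2\kappa\lambda^{-n}/b$. By (11), $E\|\mathbf W_o^{1/2}\mathbf Y_o\|_F^2\le2\kappa d\lambda^n/\nu$. Since $1/\nu\le4Dd/c$, with probability at least $7/8$,

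$$\|\mathbf Q\boldsymbol\Theta^{-1/2}\|_F\|\mathbf W_o^{1/2}\mathbf Y_o\|_F\le\Gamma d/\sqrt c\le\delta d/4 ,\tag{14}$$

provided that $c_0$ is large.

The bounds (12)–(14) hold together with probability at least $5/8$. On that event, (9) gives $\|\mathbf G\|_F\ge1/(\Gamma\tau)$. By (11),

$$\eta\|\mathbf{TG}\|_F^2\ge\eta e^{(1-7\delta)c}/\Gamma\ge2\eta e^{(1-\varepsilon)c}$$

for large $c_0$. Taking the expectation completes the proof. ∎

By Theorem 1, the rCLS algorithm suffers the same loss for all sufficiently large finite weights.

## VI. EXAMPLE: STOP-BAND NULLS

The constraints of Theorem 4 were designed to be harmful. A familiar family also produces an exponential loss. Suppose that the system is known to satisfy

$$h(e^{2\pi\mathrm ij/L})=0,\qquad m<j<L-m,\tag{15}$$

where $1\le m\le L/3$. This leaves $d=2m+1$ real parameters.

**Theorem 5.** *Assume A1–A3 and $c\ge1$, and put $\ell=\ln(L/m)$. With the constraints (15),*

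$$\mathrm{MSD}_{\rm CLS}\ge\frac{\eta\nu}{\ell}\Big(\frac{c}{\Gamma m\ell}\Big)^{2m}.$$

*Proof.* Take $\mathbf T$ orthonormal. Its range is $\mathcal V=\{\Pi p:\deg p<d\}$, where $\Pi$ now denotes a real unit-norm polynomial of degree $L-d$ with the zeros in (15).

In the coordinates $p$, the data matrix is the Hankel matrix of $\Pi\star s$. By *A1* and Lemma 1, the covariance of $118d$ consecutive terms of this sequence is at least $e^{-\Gamma m\ell}\mathbf I$. Apply (6) with $d$ columns and $J=d$. Since $\lambda\ge1/2$ and the map $p\mapsto\Pi p$ has norm at most $\sqrt d$, we obtain

$$E\,\mathrm{tr}\,\boldsymbol\Theta^{-1}\le e^{\Gamma m\ell}.$$

Choose a unit vector $q\in\mathcal V$ with $\deg q<L-m$ and $(q\star s)_k=0$ for $k<m$. These are $2m$ conditions in dimension $2m+1$. The polynomial $q'=(z-1)^mq$ also lies in $\mathcal V$, and Parseval's identity on the $L$th roots of unity gives $\|q'\|\le(2\pi m/L)^m$.

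The sequence $q'\star s$ is the $m$th difference of $q\star s$. Summing it $m$ times from zero initial values gives, for $n>m$,

$$\|q\star s\|_{[n]}\le\binom nm\|q'\star s\|_{[n]}\le(2\pi en/L)^m\|\mathbf Y_n\|_F .$$

Use (9) with $\mathbf Q=\mathbf I$ and $\mathbf U=\mathbf T^\top q$. Taking expectations and applying the Cauchy–Schwarz inequality yields

$$1\le(E\|\mathbf G\|_F^2)^{1/2}(2\pi en/L)^m\sqrt{\kappa nd}+\big(e^{\Gamma m\ell}\kappa d\lambda^n/\nu\big)^{1/2}.$$

Since $1/\nu\le2L=2me^\ell$, the last term is at most $1/2$ for $n=\lceil\Gamma_2m\ell L/c\rceil$ with $\Gamma_2$ a large constant. For this choice, $n/L\le\Gamma m\ell/c$ and $nd\le\Gamma m^2\ell/\nu$. Rearranging, and absorbing $m^2$ into $\Gamma^{2m}$, proves the theorem. ∎

For any fixed $\lambda$, take $m=\lfloor\beta L\rfloor$ with $\beta>0$ small enough. The MSD then grows exponentially in $L$, whereas discarding the constraints makes it at most polynomial.

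The loss persists when the window is much longer than the number of free parameters. Take unit white input, $\nu=L^{-2/3}$, and $m$ equal to a small constant times $c/\ln L$. For large $L$, the stability condition of [1] is satisfied, and its MSD formula tends to zero. The actual MSD with shift-structured input is at least $\eta\exp\{L^{1/3}/(\Gamma\ln L)\}$.

## VII. CONCLUSION

We have shown that, for shift-structured Gaussian input, the worst-case effect of correct constraints is governed by $c=L\ln(1/\lambda)$, which involves the full filter length. When $c$ is small, the independence theory is accurate for all correct constraints and all weights. When $c$ is large, the algorithms remain mean-square stable, but correct constraints can raise the MSD from a polynomial in $c$ to $\lambda^{-(1+o(1))L}$ times the noise variance. This exponent is exact as $\lambda\to1$. Choosing the forgetting factor from the number $L-K$ of free parameters alone is therefore unsafe. We have not optimized the polynomial exponents, and the analysis does not cover incorrect constraints or time-varying systems.
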